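# Dimension-Dependent Minimax Rates for Nonnegative-Score Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** In nonnegative-score principal component analysis one observes $n$ noise-free copies of $Y=AX$, where the $p$ components of $X$ are nonnegative and uncorrelated. Bajorski, Hall and Rubinstein (2013) gave the rate $\max(n^{-1/c},n^{-1/2})$ for estimating $A$ when $p$ is fixed, $X$ has more than four moments, and its density is at least of order $u^{c-1}$ at distance $u$ from the facets of the orthant. We allow $p$ to grow. Our class of distributions has means bounded above and below, $q\in(2,4]$ bounded moments, and halfspace depth at least of order $u^c$ on the part of a ball about the mean that avoids the intersections of facets. On this class we attain normalised Frobenius error of order $(p/n)^{1/c}+n^{-(1-2/q)}$ whenever $n/p$ exceeds a constant. For suitable class constants, this rate is minimax optimal when $p\le n/(\log n)^{c/2}$. For independent exponential components and $p\le n^{1/2}$, it improves by a factor $p^{1/2}$ on every estimator that whitens exactly by the sample covariance. For fixed $p$, a second estimator attains the earlier rate on the earlier class with only four moments, and has an error bound tending to zero for every identifiable distribution with more than two moments.

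*Key words and phrases:* Halfspace depth, high dimension, independent component analysis, minimax rate, nonnegative scores, whitening.

## 1. Introduction and Summary

Principal components are hard to interpret when they stand for amounts, such as the abundances of materials in an image, because they take negative values. Nonnegative-score principal component analysis (NSPCA) addresses this by writing an observed $p$-vector as $Y=AX$, where $X$ is nonnegative and has identity covariance.

The theory of NSPCA is due to Bajorski, Hall and Rubinstein (2013), hereafter BHR. They showed that $A$ is identifiable up to permutation exactly when $X$ is *wedged in* the positive orthant. Their main theorem gives the rate $\max(n^{-1/c},n^{-1/2})$ for an estimator that whitens the data and then rotates them. That theorem keeps $p$ fixed, although their hyperspectral example has $p=102$. It also needs more than four moments and covers only some wedged-in distributions.

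Two neighbouring theories make stronger assumptions. Nonnegative independent component analysis (Plumbley (2002, 2003)) takes the components to be independent. For general independent component analysis (ICA), with kurtosis bounded away from zero and more than eight moments, Auddy and Yuan (2023) found the minimax rate $(p/n)^{1/2}$. Work on learning simplices (Najafi et al. (2021), Saberi et al. (2025), Li, Guo and Zeng (2026)) gives dimension-dependent bounds, but assumes that the noise-free data are uniformly distributed.

The geometric literature assumes less. Chan et al. (2008) identify sources as extreme points of a set of nonnegative linear scores, and Yin, Sun and Xin (2013) search for facets of the data cone. Huang, Sidiropoulos and Swami (2014) and Krone and Kubjas (2021) give conditions for uniqueness. We use ideas from this literature, but know of no dimension-dependent minimax rate for the NSPCA model. Our contributions are as follows.

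(1) We construct an estimator with error of order
$$\delta_{n,p}=(p/n)^{1/c}+n^{-(1-2/q)},\qquad n\ge Cp,$$
over a class defined by dimension-free conditions on means, $q$th moments and depth. The components need not be independent. (See Theorem 1.)

(2) We prove a matching lower bound for $p\le n/(\log n)^{c/2}$, provided that the class constants are not too restrictive. We also show that exact whitening is suboptimal for independent exponential components when $p\to\infty$ and $p\le n^{1/2}$. (See Theorem 2 and Proposition 2.)

(3) For fixed $p$, we bound the error of a tuning-free estimator at every wedged-in distribution with more than two moments. Under four moments and a nondegeneracy condition we give a corresponding local lower bound. On the class of BHR we recover their rate under a weaker moment assumption. (See Theorem 3.)

## 2. Modelling and Estimation

### 2.1. Model and loss

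Let $p\ge2$, and let $\mathcal Q$ be the nonnegative orthant of $\mathbb R^p$. We observe $Y_i=AX_i$, $1\le i\le n$, where $A$ is nonsingular. The $X_i$ are independent copies of $X=(X^{(1)},\dots,X^{(p)})^{\rm T}$, whose distribution $F$ is supported in $\mathcal Q$ and has mean $\mu$ and covariance $I$. Put $\Sigma=AA^{\rm T}$, and write $\hat\Sigma_Y$ and $\hat\Sigma_X$ for the usual sample covariance matrices.

We use $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The coordinate vectors are $e_j$, and $\mathbf 1$ is the vector of ones. With $U$ ranging over permutation matrices, define
$$\Delta(B)=p^{-1/2}\min_U\|B-U\|_F,\qquad L(\hat A,A)=\Delta(A^{-1}\hat A).$$
When the singular values of $A$ are bounded above and below, $L$ is equivalent to $\min_U\|\hat AU-A\|_F/\|A\|_F$. Throughout, $q\in(2,4]$ and $\tau_n=n^{-(1-2/q)}$.

### 2.2. Classes of distributions

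The class of BHR is defined by a lower bound on the density. Let $0<C_1<C_2$, $C_3,C_4,c>0$ and $0<\delta<C_1/(2\sqrt p)$. Write $\mathcal F_q$ for the set of $F$ such that $E\|X\|^q\le C_4$ and, for each $j$, the density is at least $C_3x_j^{c-1}$ at those $x\in\mathcal Q$ for which $C_1\le\|x\|\le C_2$ and $x_k\ge\delta$ for all $k\ne j$. BHR assume the same density bound and a moment of order $4+\epsilon$.

Density bounds depend strongly on dimension, so for growing $p$ we use the halfspace depth
$$\operatorname{dep}(x)=\inf_{b\ne0}P(b^{\rm T}X\le b^{\rm T}x).$$
Fix $0<m_1<m_2<R$ and $c,\kappa,K>0$, and let
$$r=\min\{m_1/2,\ (R^2-m_2^2)^{1/2}\},\qquad 0<\delta\le m_1r^2/(50m_2^2).$$

**Definition.** *The class $\mathcal G_p$.* A distribution $F$ in the model belongs to $\mathcal G_p$ if:

- (G1) $m_1\le\mu_j\le m_2$ for each $j$;
- (G2) $E|b^{\rm T}(X-\mu)|^q\le K\|b\|^q$ for each $b$;
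- (G3) $\operatorname{dep}(x)\ge\kappa\min(\delta,x_1,\dots,x_p)^c$ for each $x\in\mathcal Q$ that satisfies $\|x-\mu\|\le R$ and has at most one coordinate below $\delta$.

The inequality $R>m_2$ makes the ball in (G3) cross every facet. As in BHR, no mass is required near the intersection of two facets.

To give examples, we say that a random vector $V$ satisfies *condition* (S) if there are constants $R'>R$ and $K_0,\kappa_0>0$ with the following property. For each $k$, almost surely, the conditional law $P_k$ of $V^{(k)}$ given the preceding coordinates has a nonrandom mean $\mu_k\in[m_1,m_2]$, variance 1, absolute $q$th central moment at most $K_0$, and mass at least $\kappa_0$ on each of $(-\infty,\delta/4]$ and $[\mu_k+R',\infty)$.

**Proposition 1.** *Suppose that $X$ is nonnegative, satisfies* (S)*, and has $P_k([0,u])\ge\kappa_0u^c$ almost surely for $0<u\le\delta$ and all $k$. Then $F\in\mathcal G_p$ for constants $\kappa$ and $K$ that do not depend on $p$.*

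This covers independent gamma components, scaled to unit variance, whose shape parameters lie in a compact subset of $(0,c]$. It also covers the scaled beta$(2,4)$ components simulated by BHR, with $c=2$ and $(m_1,m_2,R,R')=(1.8,1.9,2,3)$. Condition (S) is only sufficient: (G3) survives, with a smaller $\kappa$, if $F$ is mixed with any law having the same mean.

Finally, $F$ is *wedged in* if the only orthogonal matrices $T$ with $TX\in\mathcal Q$ almost surely are permutations. For $0<\eta<1$ we measure this property by
$$\omega_F(\eta,\epsilon)=\sup\{\Delta(T^{-1}):\ \|TT^{\rm T}-I\|\le\eta,\ P(TX\notin\mathcal Q)\le\epsilon\}.$$
Compactness and Fatou's lemma show that $F$ is wedged in if and only if $\omega_F(\eta,\epsilon)\to0$ as $\eta,\epsilon\to0$. Describing rates by such a modulus follows Donoho and Liu (1991).

### 2.3. Estimators

Both of our estimators impose nonnegativity exactly and uncorrelatedness only approximately. We take any measurable versions, and define them arbitrarily when a step cannot be carried out.

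The first estimator has four steps. It uses a small constant $\eta$ and a large constant $\ell$, both depending only on $m_1,m_2,R,\delta,q,K$. Put $N=\lfloor n/2\rfloor$.

(i) For $i\le\lfloor N/2\rfloor$, let $Z_i=(Y_{2i}-Y_{2i-1})/\sqrt2$, and let $\psi(w)$ be the average of $\min\{(w^{\rm T}Z_i)^2,\ell\}$. Choose a positive definite $\tilde\Sigma$ such that $|\psi(w)-1|\le\eta/4$ whenever $w^{\rm T}\tilde\Sigma w=1$.

(ii) Let $\bar Y$ be the mean of $Y_1,\dots,Y_N$, and put $\rho=m_1/(4R)$. For $k=1,\dots,p$ in turn, let $\hat w_k$ minimise $w^{\rm T}\bar Y$ subject to
$$w^{\rm T}\tilde\Sigma w=1,\qquad w^{\rm T}Y_i\ge0\ \ (i\le N),\qquad w^{\rm T}\tilde\Sigma\hat w_l\le\rho\ \ (l<k).$$

(iii) Form three equal blocks from the remaining observations, discarding at most two. Let $\hat\sigma_k^2$ be the median of the three sample variances of $\hat w_k^{\rm T}Y_i$, projected onto $[1/2,2]$. Let $\hat W$ have rows $\hat w_k^{\rm T}/\hat\sigma_k$.

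(iv) Let $B$ be nearest to $\hat W\tilde\Sigma^{1/2}$ in Frobenius norm among matrices with singular values in $[1/2,2]$. Put $\hat A=\tilde\Sigma^{1/2}B^{-1}$.

Step (i) uses directional truncation, a standard device in robust covariance estimation (compare Mendelson and Zhivotovskiy (2020)). Step (ii) successively maximises the coefficient of variation of a nonnegative score. Its correlation constraint only prevents a component from being selected twice, so errors do not accumulate with $k$.

The second estimator is intended for fixed $p$ and has no tuning constants:
$$\check W\in\operatorname{argmin}\{\|W\hat\Sigma_YW^{\rm T}-I\|:\ WY_i\in\mathcal Q\text{ for all }i\le n\},\qquad \check A=\check W^{-1}.$$

## 3. Properties of the Estimators

Our main result is uniform in the dimension and in $A$. The estimator does not use $c$ or $\kappa$.

**Theorem 1.** *For each $\alpha\in(0,1)$ there is a constant $C$, depending only on $\alpha$ and the constants defining $\mathcal G_p$, such that the following holds with probability at least $1-\alpha$, for all $p\ge2$, $n\ge Cp$, $F\in\mathcal G_p$ and nonsingular $A$. There are distinct indices $j_k$, scalars $\lambda_k>0$ and vectors $v_k$ with*
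$$A^{\rm T}\hat w_k=\lambda_k(e_{j_k}+v_k),\qquad \|v_k\|+|v_k^{\rm T}\mu|\le C(p/n)^{1/c}\quad(1\le k\le p),\tag{3.1}$$
*and*
$$L(\hat A,A)\le C\{(p/n)^{1/c}+\tau_n\}.\tag{3.2}$$

By (3.1), for a new observation, every score $\hat w_k^{\rm T}Y/\lambda_k$ approximates $X^{(j_k)}$ with root mean squared error of order $(p/n)^{1/c}$. The second term in (3.2) is the cost of estimating the scales, and it does not grow with $p$.

**Theorem 2.** *Fix $m_1,m_2,R,\delta,c,q$, and let $\kappa$ be sufficiently small and $K$ sufficiently large as functions of these constants. There are $a>0$ and $n_0$ such that, for $n\ge n_0$, $2\le p\le n$ and every estimator $\tilde A$,*
$$\sup_{A,\;F\in\mathcal G_p}P\Big[L(\tilde A,A)\ge a\big\{\min\big((p/n)^{1/c},(\log n)^{-1/2}\big)+\tau_n\big\}\Big]\ge\frac1{20}.$$
*The supremum may be restricted to matrices $A$ with singular values in $[1,2]$.*

Thus $\delta_{n,p}$ is the minimax rate for $p\le n/(\log n)^{c/2}$. In particular, when $q=4$ and $c\le 2$, root-$n$ accuracy is possible precisely up to dimensions of order $n^{1-c/2}$.

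The class $\mathcal G_p$ does not contain $\mathcal F_q$. The next theorem treats $\mathcal F_q$, together with general wedged-in distributions.

**Theorem 3.** *Let $p$ be fixed and $\alpha\in(0,1)$.*

(a) *If $E\|X\|^q\le C_4$, there are $C$ and $n_0$, depending only on $\alpha,p,q,C_4$, such that for $n\ge n_0$, with probability at least $1-\alpha$,*
$$L(\check A,A)\le\omega_F(C\tau_n,\ Cn^{-1}\log n).$$

(b) *Suppose that $F$ is wedged in, that $E\|X\|^4<\infty$, and that no nonzero polynomial of degree at most two vanishes $F$-almost surely. There is $a>0$ such that, for all large $n$ and each $A$, the model contains a pair $(A',F')$ with the following properties. The law $F'$ is wedged in, and $E_{F'}\|X\|^4\le2E_F\|X\|^4$. Under at least one of $(A,F)$ and $(A',F')$, any given estimator has loss at least $\omega_F(an^{-1/2},a/n)/6$ with probability at least $1/4$.*

(c) *There are $C$ and $n_0$ such that, for $n\ge n_0$, all $F\in\mathcal F_q$ and all nonsingular $A$, with probability at least $1-\alpha$ there is a permutation matrix $U$ satisfying*
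$$\|A^{-1}\check AU-I\|\le C(n^{-1/c}+\tau_n),\qquad \|\check WY_i-UX_i\|\le C(n^{-1/c}+\tau_n)\|X_i\|\quad(i\le n).$$

With $q=4$, part (c) gives the rates in Theorem 2 of BHR. It needs neither their extra moment nor bounds on $A$, and all fitted scores are nonnegative. Also for $q=4$, the bounds in (a) and (b) differ only by constants and by a logarithm in the second argument of $\omega_F$.

## 4. Comparison with Other Methods

The estimator of BHR satisfies $\tilde A\tilde A^{\rm T}=\hat\Sigma_Y$, as does any method that whitens by the sample covariance and then rotates. This identity alone limits accuracy.

**Proposition 2.** *Let the components of $X$ be independent, with fourth central moments at most $K_0$, and let $2\le p\le n^{1/2}$. There is $a>0$, depending only on $K_0$, such that every estimator with $\tilde A\tilde A^{\rm T}=\hat\Sigma_Y$ satisfies*
$$P\{L(\tilde A,A)\ge(p/n)^{1/2}/6\}\ge a.$$

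For independent exponential components, $c=1$ and $q=4$. In this range of $p$, Theorem 1 then gives error of order $n^{-1/2}$, which is smaller by a factor of order $p^{1/2}$.

The comparison with the ICA rate $(p/n)^{1/2}$ of Auddy and Yuan (2023) changes at $c=2$. When $c<2$, the bound (3.1) is faster, as is usual in end-point problems (see Hall and Van Keilegom (2009)). When $c>2$, the lower bound in Theorem 2 is slower than the ICA rate, even though the components are exactly uncorrelated.

Our results concern statistical accuracy with noise-free data. Both estimators solve nonconvex problems, and we make no claim about computing them efficiently. For $p>n/(\log n)^{c/2}$, a logarithmic gap remains between Theorems 1 and 2.

## 5. Appendices

Generic constants $C$ and $a$ may change from line to line. Except in Section 5.4, they do not depend on $p$. We use the inequality of von Bahr and Esseen (1965): for independent centred variables and $1\le s\le2$, $E|\sum\xi_i|^s\le2\sum E|\xi_i|^s$.

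### 5.1. Two lemmas on depth

Bounds of the following type are known; see Hayakawa, Lyons and Oberhauser (2023). The short proof uses the blocking argument of Bousquet et al. (2020).

**Lemma 1.** *If $n\ge2p$, then $P\{x\notin\operatorname{conv}(X_1,\dots,X_n)\}\le4^p\exp\{-n\operatorname{dep}(x)/4\}$.*

**Proof.** Form $2p$ blocks of $\lfloor n/(2p)\rfloor$ observations each. Suppose that $x$ is outside their convex hull, and let $z$ be the nearest point of that hull. By Carathéodory's theorem in the supporting hyperplane, $z$ is a convex combination of at most $p$ observations. Hence $z$ is also the nearest point of the hull of some $p$ blocks.

The other $p$ blocks contain at least $n/4$ observations, none of which lies in $\{y:(z-x)^{\rm T}(y-x)\le0\}$. For a fixed choice of the first $p$ blocks, this has conditional probability at most $\exp\{-n\operatorname{dep}(x)/4\}$. There are at most $4^p$ choices. ∎

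**Lemma 2.** *If $V$ satisfies* (S)*, it has covariance $I$ and satisfies* (G2) *with $K=CK_0$. Moreover, there is $\kappa_1>0$, not depending on $p$, with the following property. Let $\|y-\mu\|\le R$, with $y_k\ge\delta/2$ for $k\ne j$. Let $\mathcal B$ be an event determined by $V^{(1)},\dots,V^{(j)}$, with conditional probability at least $h>0$ given the first $j-1$ coordinates. Then, for all real $\beta_k$,*
$$P\Big\{\mathcal B,\ \sum_{k\ne j}\beta_k(V^{(k)}-y_k)\le0\Big\}\ge\kappa_1h.$$

**Proof.** The centred coordinates are martingale differences. This gives the covariance, and (G2) follows from the inequalities of Burkholder and Minkowski.

Define a new law $P^*$ by changing the conditional laws. At coordinate $j$, condition on $\mathcal B$. At $k\ne j$, use $(1-t_k)P_k+t_kP_k(\cdot\mid I_k)$. Here $I_k$ is the lower tail in (S) if $y_k<\mu_k$ and the upper tail otherwise, and $t_k$ is chosen to make the mean equal to $y_k$. Then
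$$t_k\le C|y_k-\mu_k|,\qquad t_k\le\max\{1-\delta/(4m_2),\ R/R'\}<1.$$
The $k$th conditional likelihood ratio has second moment at most $1+t_k^2/\kappa_0$, and the $j$th has second moment at most $1/h$. Therefore $E(dP^*/dP)^2\le e^{CR^2}/h$.

We may assume that $\sum_{k\ne j}\beta_k^2=1$. Let $\xi$ be the sum in the lemma. Under $P^*$, the variables $V^{(k)}-y_k$, $k\ne j$, are martingale differences with conditional variances bounded below and $q$th moments bounded above. Thus $E^*\xi=0$, $E^*\xi^2\ge a$ and $E^*|\xi|^q\le C$.

Hölder's inequality now bounds $E^*\xi^-=E^*|\xi|/2$ from below, and so $P^*(\xi\le0)\ge a$. Since $P^*(\mathcal B)=1$, the Cauchy–Schwarz inequality gives $a^2\le P(\mathcal B,\xi\le0)\,e^{CR^2}/h$. ∎

**Proof of Proposition 1.** Only (G3) remains to be checked. Given $x$ and $b$, let $x_j$ be the smallest coordinate of $x$, and put $u=\min(\delta,x_j)$. Take $\mathcal B=\{X^{(j)}\le u\}$ if $b_j\ge0$, and $\mathcal B=\{X^{(j)}\ge\mu_j+R'\}$ otherwise. On $\mathcal B$ we have $b_j(X^{(j)}-x_j)\le0$. Apply Lemma 2 with $y=x$. ∎

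### 5.2. Proof of Theorem 1

Put $S=A^{-1}\tilde\Sigma A^{-\rm T}$ and $\|b\|_S^2=b^{\rm T}Sb$. Let $\bar X=A^{-1}\bar Y$ and $u=C'(p/n)^{1/c}$, where $C'$ is large. By taking $n/p$ large we may assume that $u\le\min(\eta,\delta)$. Constants implicit in $O(\eta)$ depend only on $m_1,m_2,R$.

*Step 1: Preliminary estimates.* By (G2), we can choose $\ell$ so that
$$|E\psi(w)-w^{\rm T}\Sigma w|\le\eta/8\qquad\text{whenever }w^{\rm T}\Sigma w\le2.$$
The function $\min(x^2,\ell)$ is $2\sqrt\ell$-Lipschitz. Symmetrisation and the contraction principle (Ledoux and Talagrand (1991, Theorem 4.12)) therefore bound the expected supremum of $|\psi-E\psi|$ over this ellipsoid by $C(\ell p/n)^{1/2}$. With probability at least $1-\alpha/4$, it follows that $|\psi(w)-w^{\rm T}\Sigma w|\le\eta/4$ throughout the ellipsoid.

On this event, $\Sigma$ is feasible in (i). Let $\tilde\Sigma$ be any feasible matrix, and suppose that $w^{\rm T}\tilde\Sigma w=1$. Monotonicity of $\psi$ along rays excludes $w^{\rm T}\Sigma w>2$, and so $|w^{\rm T}\Sigma w-1|\le\eta/2$. Also, $E\|\bar X-\mu\|^2=p/N$. Hence, with probability at least $1-\alpha/2$,
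$$\|S-I\|\le\eta,\qquad\|\bar X-\mu\|\le\eta.\tag{5.1}$$

*Step 2: Consequences of nonnegativity.* Take an $\eta$-net of
$$\mathcal K=\{x:\|x-\mu\|\le R,\ \min_kx_k\ge\delta\}.$$
For each $j$, also take an $(r/2)$-net of the disc
$$\{\mu-(\mu_j-u)e_j+y:\ y_j=0,\ \|y\|\le r\}.$$
The nets can be chosen inside these sets, with at most $(1+2R/\eta)^p+p5^p$ points in all. By the definition of $r$ and (G3), every net point has depth at least $\kappa u^c$. If $C'$ is large, Lemma 1 shows that they all lie in $\operatorname{conv}(X_1,\dots,X_N)$ with probability at least $1-\alpha/4$.

On that event, any $b$ with $b^{\rm T}X_i\ge0$ for all $i\le N$ satisfies
$$b^{\rm T}x\ge-\eta\|b\|\qquad(x\in\mathcal K).\tag{5.2}$$
Suppose in addition that $b=e_j+v$, with $v_j=0$ and $v\neq0$. The net point closest to the disc point with $y=-rv/\|v\|$ gives
$$v^{\rm T}\mu\ge r\|v\|/2-u.\tag{5.3}$$
This inequality is trivial if $v=0$.

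*Step 3: Locating a new component.* We work on the events of Steps 1 and 2. We prove by induction that $A^{\rm T}\hat w_k$ is a positive multiple of $e_{j_k}+v_k$, where the indices $j_k$ are distinct, $\|v_k\|\le4u/r$ and $|v_k^{\rm T}\mu|\le u$.

Assume this for $l<k$. Let $J$ be the set of unused indices, and put $m=\min_{j\in J}\mu_j$. For a unit vector $b$, the cosine between $b$ and $A^{\rm T}\hat w_l$ in the $S$ inner product is $b_{j_l}+O(\eta)$. Consequently, for small $\eta$, each $e_j$ with $j\in J$ gives a feasible direction in (ii), and a minimiser exists.

Let $b$ be the unit vector in the direction of $A^{\rm T}\hat w_k$. Feasibility and optimality give
$$b_j\le2\rho\quad(j\notin J),\qquad \frac{b^{\rm T}\bar X}{\|b\|_S}\le\frac{\bar X^{(j)}}{\|e_j\|_S}\quad(j\in J).\tag{5.4}$$
In particular, $b^{\rm T}\mu\le m+O(\eta)$.

Define $y_j=\min(Rb_j,\mu_j-\delta)$, so that $\mu-y\in\mathcal K$. Let $\beta=\max_{j\in J}b_j^+$. Since $2\rho R\le m_1-\delta$, we have $b_jy_j=Rb_j^2$ whenever $j\notin J$ or $b_j\le0$. For the other indices,
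$$b_jy_j\ge b_j^2\min\{R,(m-\delta)/\beta\}.$$
Summing and applying (5.2), with the convention $1/0=\infty$, we obtain
$$\min\{R,(m-\delta)/\beta\}\le b^{\rm T}y\le b^{\rm T}\mu+\eta\le m+O(\eta).$$
Because $R>m_2$, this forces $\beta\ge1-2\delta/m_1$ when $\eta$ is small. Thus $b=\beta(e_j+v)$ for some $j\in J$, where $v_j=0$ and
$$\|v\|^2=\beta^{-2}-1\le5\delta/m_1\le\{r/(3m_2)\}^2.\tag{5.5}$$

*Step 4: Accuracy of that component.* By (5.1),
$$\frac{\|e_j+v\|_S}{\|e_j\|_S}-1\le\frac{2\eta\|v\|+(1+\eta)\|v\|^2}{2(1-\eta)}.$$
By (5.4), $v^{\rm T}\bar X$ is at most $\bar X^{(j)}$ times the left side. Using (5.1) and (5.5), we deduce that, for small $\eta$,
$$v^{\rm T}\mu\le m_2\|v\|^2/2+O(\eta)\|v\|\le r\|v\|/4.$$
Together with (5.3), this gives $\|v\|\le4u/r$ and $|v^{\rm T}\mu|\le u$. The induction is complete, and (3.1) follows.

*Step 5: Scales and inversion.* Condition on the first $N$ observations. Put $\sigma_k=\|A^{\rm T}\hat w_k\|$, so that $\sigma_k^2\in[1/2,2]$. By (G2) and the von Bahr–Esseen inequality, each block variance differs from $\sigma_k^2$ by more than $x\tau_n$ with probability at most $Cx^{-q/2}$. For the median of three, this probability is at most $Cx^{-q}$. Since $q>2$, integration gives $E(\hat\sigma_k^2-\sigma_k^2)^2\le C\tau_n^2$.

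Let $U$ have rows $e_{j_k}^{\rm T}$. By (3.1) and Markov's inequality, with conditional probability at least $1-\alpha/4$,
$$p^{-1}\|\hat WA-U\|_F^2\le Cu^2+Cp^{-1}\sum_k(\hat\sigma_k^2-\sigma_k^2)^2\le C\delta_{n,p}^2.$$
The matrix $B_0=UA^{-1}\tilde\Sigma^{1/2}$ has singular values in $[1/2,2]$. Therefore
$$\|B-B_0\|_F\le2\|\hat W\tilde\Sigma^{1/2}-B_0\|_F\le4\|\hat WA-U\|_F.$$
Finally, $A^{-1}\hat A-U^{\rm T}=A^{-1}\tilde\Sigma^{1/2}B^{-1}(B_0-B)B_0^{-1}$, which gives (3.2). ∎

### 5.3. Proof of Theorem 2

We use the following consequence of Fano's inequality. If $M\ge2$ hypotheses are equally likely and the mutual information is at most $\frac12\log M$, every test errs with probability at least $1/10$. As in Yang and Barron (1999), we bound the information by the average Kullback–Leibler divergence from a common reference law. It suffices to obtain the two terms of the lower bound separately.

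*Step 1: Laws with a movable end-point.* Put $m=(m_1+m_2)/2$. Choose $z\ge2(m_2+2R)$ with $m_1(z-m_2)\ge4$. There is a law $\nu$ on $\{\delta/4,m,z\}$ with positive weights, mean $m$ and variance 1.

Let $\Lambda$ be the measure on $(0,\delta]$ with $\Lambda(0,y]=\epsilon_1y^c$. For $|s|\le\delta/4$, translate by $s$ the part of $\Lambda$ lying in $(0,2|s|]$. Then add weights at the three atoms so that the resulting measure $G_s$ has mass 1, mean $m$ and variance 1.

The weights solve a fixed nonsingular linear system. If the constant $\epsilon_1$ is small, they are at least half those of $\nu$, and they differ from those of $G_0$ by $O(|s|^{c+1})$. By construction,
$$G_s([s,z])=1,\qquad G_s([s,s+u])\ge\epsilon_1(u/2)^c\quad(0<u\le\delta).\tag{5.6}$$
For $|s|>\delta/4$, set $G_s=G_0$.

For $0<\theta<1$, let $\Xi$ have density $\theta^{c-1}e^{-|y|/\theta}$, and let $G_*$ be $G_0+\Xi$ normalised to have mass 1. We claim that
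$$\operatorname{KL}(G_s\|G_*)\le C\theta^c\{1+(|s|/\theta)^{c+1}\}.\tag{5.7}$$
For finite measures, define $\mathcal D(g\|h)=\int\{g\log(g/h)-g+h\}$. This quantity is subadditive in the pair $(g,h)$, by the log-sum inequality. Also, $\operatorname{KL}(G_s\|G_*)\le\mathcal D(G_s\|G_0+\Xi)$, because $\log x\le x-1$.

For $|s|\le\delta/4$, we split the two measures into corresponding parts. The unmoved part of $\Lambda$ contributes zero, the part removed from $G_0$ contributes $\epsilon_1(2|s|)^c$, and the atoms contribute $O(|s|^{c+1})$. With $t=|s|/\theta$, comparison of the translated part with $\Xi$ contributes at most
$$2\theta^c+C\theta^c\int_0^{2t}v^{c-1}(1+|\log v|+3t)\,dv\le C\theta^c(1+t^{c+1}).$$
For $|s|>\delta/4$, the divergence is at most $2\theta^c$. This proves (5.7).

*Step 2: A family of rotations.* Let $d=\lfloor p/2\rfloor$. We need $M\ge\max(2,e^{ad^2})$ orthogonal $d\times d$ matrices $H$, with $H\mathbf 1=\pm\mathbf 1$ and pairwise squared Frobenius distances at least $d/4$. For $d=1$, take $H=\pm1$.

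For $d\ge2$, the matrices fixing $\mathbf 1$ form a copy of the orthogonal group of order $k=d-1$. Expose the columns of a Haar matrix in that group successively. Each of its first $\lceil k/2\rceil$ diagonal entries is conditionally centred and sub-Gaussian, with variance proxy at most $2/k$. The other diagonal entries sum to at most $k/2$. Hence the trace exceeds $3k/4$ with probability at most $e^{-k^2/64}$. A maximal set with squared distances at least $k/2$ therefore has at least $e^{k^2/64}>1$ elements, as required.

For a small constant $a_1$, put
$$\theta=a_1\min\{(p/n)^{1/c},(\log n)^{-1/2}\},\qquad O_H=\begin{pmatrix}\cos\theta\,I&\sin\theta\,H\\-\sin\theta\,H^{\rm T}&\cos\theta\,I\end{pmatrix}.$$
If $p$ is odd, append a diagonal entry 1. Let $A_H=O_H^{\rm T}$. Since $\|O_H-I\|\le\theta$, the identity permutation minimises $\|A_HU-A_{H'}\|_F$. Thus, for $H\ne H'$,
$$p^{-1/2}\min_U\|A_HU-A_{H'}\|_F\ge a\theta.\tag{5.8}$$

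*Step 3: Auxiliary observations.* Generate two $d$-vectors $Y'$ and $Y''$ from one of two equally likely regimes.

- In the first regime, $Y''$ has independent $\nu$ coordinates. Given $Y''$, the coordinates of $Y'$ are independent with laws $G_{s_j}$, where $s=-\tan\theta\,HY''$.
- In the second regime, $Y'$ has independent $\nu$ coordinates. Given $Y'$, the coordinates of $Y''$ are independent with laws $G_{s_j}$, where $s=\tan\theta\,H^{\rm T}Y'$.

Let $Y^0=(Y',Y'')$, with an independent $G_0$ coordinate appended if $p$ is odd. In each regime, after reordering, $Y^0$ has bounded coordinates and satisfies (S) with mean $m\mathbf 1$ and $R'=2R$. Its centred linear forms are therefore uniformly sub-Gaussian, by the Azuma–Hoeffding inequality. In particular, $E(|s_j|/\theta)^{c+1}\le C$.

Revealing the regime can only increase the information about $H$. As the reference law, replace each conditional law $G_{s_j}$ by $G_*$. By (5.7), the information in $n$ copies of $Y^0$ is at most
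$$Cnp\,\theta^c\le Ca_1^cp^2\le\tfrac12\log M,\tag{5.9}$$
provided that $a_1$ is small.

Put $X^0=O_HY^0$. It has covariance $I$, and its mean $\mu_H$ has coordinates within $2m\theta$ of $m$. Consider the event
$$\mathcal E=\{\tan\theta\max(\|HY''\|_\infty,\|H^{\rm T}Y'\|_\infty)\le\delta/4\}.$$
For small $a_1$, $P(\mathcal E^c)\le4pe^{-a/\theta^2}\le n^{-12}$. On $\mathcal E$, the vector $X^0$ is nonnegative. Indeed, in the first regime its two blocks are
$$\cos\theta\,(Y'-s)\qquad\text{and}\qquad\cos\theta\,(Y''-\tan\theta\,H^{\rm T}Y').$$
These are nonnegative by (5.6) and because the coordinates of $Y''$ are at least $\delta/4$. The second regime is analogous.

*Step 4: Depth.* Let $x$ be as in (G3), with mean $\mu_H$. Let $x_j$ be its smallest coordinate, and put $u=\min(\delta,x_j)$. We claim that, for every $b$,
$$P(b^{\rm T}X^0\le b^{\rm T}x,\ \mathcal E)\ge\kappa_2u^c-n^{-12},\tag{5.10}$$
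where $\kappa_2>0$ is constant. We may assume that $u>0$.

The vector $y=O_H^{\rm T}x$ satisfies $\|y-m\mathbf 1\|\le R$ and $|y_k-x_k|\le(R+2m)\theta\le\delta/2$. Since the $j$th diagonal entry of $O_H$ is nonzero, we can write
$$b^{\rm T}(X^0-x)=\beta_j(X^{0(j)}-x_j)+\sum_{k\ne j}\beta_k(Y^{0(k)}-y_k).$$
Use the regime in which coordinate $j$ has conditional law $G_{s_j}$. For the appended coordinate, use either regime and put $s_j=0$.

If $\beta_j\ge0$, take $\mathcal B=\{X^{0(j)}\le u\}\cup\{|s_j|>\delta/4\}$. If $\beta_j<0$, take $\mathcal B=\{Y^{0(j)}=z\}$. By Step 1, either event has conditional probability at least $au^c$. On $\mathcal B\cap\mathcal E$, the first term in the last display is nonpositive. Lemma 2 now gives (5.10).

*Step 5: Correction to the exact model.* Let $\Gamma$ be the product law whose $k$th factor is supported on $\{0,\mu_{H,k},z\}$, with mean $\mu_{H,k}$ and variance 1. By Lemma 2, $\Gamma$ has depth at least a constant $\kappa_3>0$ at every point considered in (G3).

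Write $\xi_k=x_k-\mu_{H,k}$. Normalise in $L^2(\Gamma)$ the polynomials
$$\xi_k,\qquad \xi_k\xi_l\ \ (k<l),\qquad \xi_k^2-1-(E_\Gamma\xi_k^3)\,\xi_k.$$
This gives an orthonormal system $\{\phi_i\}$ with at most $2p^2$ members, which together with the constant spans all polynomials of degree at most two. The $\phi_i$ are uniformly bounded on the support of $\Gamma$. Moreover, $E\phi_i(X^0)=0$ and $E\phi_i(X^0)^2\le C$. Hence $g_i=E\{\phi_i(X^0)\mid\mathcal E\}$ satisfies $|g_i|\le Cn^{-6}$.

Define
$$\frac{d\Gamma'}{d\Gamma}=1-(n^2-1)\sum_ig_i\phi_i,\qquad F_H=(1-n^{-2})\operatorname{Law}(X^0\mid\mathcal E)+n^{-2}\Gamma'.$$
For large $n$, the displayed density lies in $[1/2,3/2]$, because $p\le n$. Thus $F_H$ is a probability law on $\mathcal Q$. Since $\int\phi_i\,dF_H=0$ for every $i$, it has mean $\mu_H$ and covariance exactly $I$.

Condition (G2) follows from $F_H\le2\operatorname{Law}(X^0)+2\Gamma$. By (5.10), the depth of $F_H$ at a point in (G3) is at least
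$$\tfrac12(\kappa_2u^c-n^{-12})+\tfrac12\kappa_3n^{-2}\ge\tfrac12\kappa_2u^c.$$
Therefore $F_H\in\mathcal G_p$.

A sample from $(A_H,F_H)$ is within total variation distance $2/n$ of a sample of $Y^0$. By (5.8), (5.9) and Fano's inequality, every estimator has loss at least $a\theta$ with probability at least $1/10-2/n$ under some $(A_H,F_H)$. This gives the first term.

*Step 6: The scale term.* Put $\epsilon=1/(32n)$. Let $P_0=G_0$, and let $P_1$ be $(1-\epsilon)G_0$ plus an atom of mass $\epsilon$ at $m+\epsilon^{-1/q}$. The $q$th moment of $P_1$ is bounded, and its variance is
$$\sigma^2=(1-\epsilon)(1+\epsilon^{1-2/q}).$$
Thus $\sigma-1$ is of exact order $\tau_n$.

The Varshamov–Gilbert bound provides at least $e^{p/8}$ words $w\in\{0,1\}^p$ with pairwise Hamming distances at least $p/4$. For each word, let $Y$ have law $\bigotimes_jP_{w_j}$, and put $A=\operatorname{diag}(\sigma^{w_j})$. By Proposition 1, the law of $A^{-1}Y$ belongs to $\mathcal G_p$ for large $n$.

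These matrices are separated by $a\tau_n$ in the distance used in (5.8). Since $\operatorname{KL}(P_0\|P_1)\le2\epsilon$, the reference law $P_1^{\otimes p}$ bounds the information by $2np\epsilon=p/16$. Fano's inequality gives the second term. ∎

### 5.4. Proof of Theorem 3

*Part (a).* Put $\eta=\|\hat\Sigma_X-I\|$. By the von Bahr–Esseen inequality, $\eta\le C\tau_n$ with probability at least $1-\alpha/2$. When $\eta\le1/3$, the minimum defining $\check W$ is attained. Since $A^{-1}$ is feasible, $T=\check WA$ satisfies $\|T\hat\Sigma_XT^{\rm T}-I\|\le\eta$. Consequently,
$$\|TT^{\rm T}-I\|\le3\eta,\qquad TX_i\in\mathcal Q\quad(i\le n).\tag{5.11}$$
By the $\epsilon$-net theorem (Haussler and Welzl (1987)), with probability at least $1-\alpha/2$, every halfspace containing no observation has probability at most $Cn^{-1}\log n$. Apply this to each of the $p$ rows of $T$. The result follows because $L(\check A,A)=\Delta(T^{-1})$.

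*Part (b).* Let $a\le1$ and $\omega=\omega_F(an^{-1/2},a/n)$. Choose $T$ in the set defining $\omega$ with $\Delta(T^{-1})\ge\omega/2$. Let $\phi(x)$ be the vector of monomials of degree at most two, including the constant. There is a bounded set $D$ for which $\int_D\phi\phi^{\rm T}dF$ is positive definite. For large $n$, the same matrix computed over $D_n=D\cap T^{-1}\mathcal Q$ has a uniformly bounded inverse.

Restrict $F$ to $T^{-1}\mathcal Q$, and add mass $n^{-2}$ at each point $T^{-1}e_j$. Compare the moments of this measure with those of a probability law having mean $\mu$ and covariance $(T^{\rm T}T)^{-1}$. By the Cauchy–Schwarz inequality, for large $n$, the moments of degree at most two differ by at most $C(a/n)^{1/2}$. Here $C$ does not depend on $a$.

We can remove the discrepancy by adding the signed measure $(\beta^{\rm T}\phi)1_{D_n}\,dF$, for some $\beta$ with $\|\beta\|\le C(a/n)^{1/2}$. The result is a probability law $F^*$ whose squared Hellinger distance from $F$ is at most $Ca/n$. For small $a$, samples of size $n$ from $F$ and $F^*$ are within total variation distance $1/2$.

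Let $F'$ be the image of $F^*$ under $T$, and put $A'=AT^{-1}$. Then $F'$ is supported in $\mathcal Q$, has covariance $I$, and satisfies the stated moment bound for large $n$. It has an atom at every $e_j$. It is therefore wedged in, because a nonnegative orthogonal matrix is a permutation.

For any $\tilde A$, the triangle inequality gives
$$\Delta(T^{-1})\le L(\tilde A,A)+\|T^{-1}\|L(\tilde A,A').$$
Since $\|T^{-1}\|\le2$, the two losses cannot both be below $\omega/6$. The total variation bound completes the proof.

*Part (c).* The comparison of $\mathbf 1^{\rm T}b$ with $\|b\|$ below is a quantitative version of the argument for sufficiently scattered factors in Huang, Sidiropoulos and Swami (2014).

Fix $g\in(\sqrt{p-1},\sqrt p)$. For each $j$ and each nonempty $J$ not containing $j$, choose a finite set of nonnegative unit vectors $z$ supported on $J$. Make this set so dense that every nonnegative unit vector supported on $J$ has inner product at least $g/\sqrt p$ with one of its members. Include $z=0$ as well.

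For these finitely many pairs $(j,z)$, put
$$x=\mathbf 1-e_j+\sqrt p\,z,\qquad x_u=\frac{C_1+C_2}{2\|x\|}(x+ue_j).$$
Since $\|x\|<2\sqrt p$, the coordinates of $x_u$ other than the $j$th exceed $\delta$ by a fixed margin. For small $u$, its norm is strictly between $C_1$ and $C_2$, again with a fixed margin.

Any closed halfspace containing $x_u$ contains a coordinate box with a vertex at $x_u$, whose $j$th side has length equal to the $j$th coordinate of $x_u$ and whose other sides have a fixed small length. The density bound therefore gives $\operatorname{dep}(x_u)\ge au^c$. By Lemma 1, with $u=Cn^{-1/c}$, all these points lie in the sample convex hull with probability at least $1-\alpha/2$. We work on this event and on the event $\eta\le C\tau_n$ from part (a), so that (5.11) holds.

Let $b$ be a row of $T$, with largest coordinate $b_j$. Since the hull contains a strictly positive point, $b_j>0$. Put $s=\mathbf 1^{\rm T}b$ and $t=\|b^-\|$, where $b^-$ is the negative part. Choosing $z$ on the support of $b^-$, or $z=0$ if $b^-=0$, gives
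$$(1-u)b_j\le s-gt.$$
In particular, $s>0$. Also, $\|b\|^2\le b_j(s+\sqrt{p-1}\,t)+t^2$. Since $g\sqrt{p-1}\ge1$, we obtain
$$(1-u)\|b\|^2\le s^2-(g-\sqrt{p-1})\,st.\tag{5.12}$$

By (5.11), each row has $\|b\|^2\ge1-3\eta$, and so $s\ge1/2$ for large $n$. The sum of $s^2$ over the rows is $\|T\mathbf 1\|^2\le p(1+3\eta)$. Summing (5.12) therefore shows that $t=O(u+\eta)$ in every row.

It follows that the entrywise positive part $T^+$ satisfies $T^+=T+O(u+\eta)$ and $(T^+)^{\rm T}T^+=I+O(u+\eta)$. Each row of $T^+$ has an entry of size at least $1/(2\sqrt p)$. Its product with any other entry in that row is bounded by an off-diagonal entry of $(T^+)^{\rm T}T^+$. All other entries in the row are thus $O(u+\eta)$.

The rows of $T$ are orthonormal up to $O(\eta)$, so $\|T-U\|=O(u+\eta)$ for a permutation matrix $U$. Both assertions follow, since $A^{-1}\check A=T^{-1}$ and $\check WY_i=TX_i$. ∎

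### 5.5. Proof of Proposition 2

Write $A^{-1}\tilde AU=I+D$, where $U$ attains the minimum in the loss. Then $\hat\Sigma_X=(I+D)(I+D)^{\rm T}$, and so
$$\|\hat\Sigma_X-I\|_F\le2\|D\|_F+\|D\|_F^2.$$
By independence, each off-diagonal entry of $\hat\Sigma_X$ has second moment $1/(n-1)$ and fourth moment at most $C/n^2$. Apply the Paley–Zygmund inequality to the sum of their squares. With probability at least $a$, it gives $\|\hat\Sigma_X-I\|_F\ge p/(2\sqrt n)$. Since $p\le\sqrt n$, this implies $\|D\|_F\ge p/(6\sqrt n)$. Dividing by $\sqrt p$ completes the proof. ∎

## References

Auddy, A. and Yuan, M. (2023). Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.

Bajorski, P., Hall, P. and Rubinstein, H. (2013). Methodology and theory for nonnegative-score principal component analysis. *Statist. Sinica* **23**, 963–988.

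Bousquet, O., Hanneke, S., Moran, S. and Zhivotovskiy, N. (2020). Proper learning, Helly number, and an optimal SVM bound. *Proc. 33rd Conference on Learning Theory*.

Chan, T.-H., Ma, W.-K., Chi, C.-Y. and Wang, Y. (2008). A convex analysis framework for blind separation of non-negative sources. *IEEE Trans. Signal Process.* **56**, 5120–5134.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19**, 633–667.

Hall, P. and Van Keilegom, I. (2009). Nonparametric "regression" when errors are positioned at end-points. *Bernoulli* **15**, 614–633.

Haussler, D. and Welzl, E. (1987). $\epsilon$-nets and simplex range queries. *Discrete Comput. Geom.* **2**, 127–151.

Hayakawa, S., Lyons, T. and Oberhauser, H. (2023). Estimating the probability that a given vector is in the convex hull of a random sample. *Probab. Theory Related Fields* **185**, 705–746.

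Huang, K., Sidiropoulos, N. D. and Swami, A. (2014). Non-negative matrix factorization revisited: uniqueness and algorithm for symmetric decomposition. *IEEE Trans. Signal Process.* **62**, 211–224.

Krone, R. and Kubjas, K. (2021). Uniqueness of nonnegative matrix factorizations by rigidity theory. *SIAM J. Matrix Anal. Appl.* **42**, 134–164.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

Li, J., Guo, Y. and Zeng, Z. (2026). Scalable minimum-volume simplex estimation with non-asymptotic analysis. arXiv:2609.25576.

Mendelson, S. and Zhivotovskiy, N. (2020). Robust covariance estimation under $L_4$–$L_2$ norm equivalence. *Ann. Statist.* **48**, 1648–1664.

Najafi, A., Ilchi, S., Saberi, A. H., Motahari, S. A., Khalaj, B. H. and Rabiee, H. R. (2021). On statistical learning of simplices: unmixing problem revisited. *Ann. Statist.* **49**, 1626–1655.

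Plumbley, M. D. (2002). Conditions for nonnegative independent component analysis. *IEEE Signal Process. Lett.* **9**, 177–180.

Plumbley, M. D. (2003). Algorithms for nonnegative independent component analysis. *IEEE Trans. Neural Networks* **14**, 534–543.

Saberi, S. A. H., Najafi, A., Motahari, A. and Khalaj, B. H. (2025). Fundamental limits of learning high-dimensional simplices in noisy regimes. arXiv:2506.10101.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36**, 299–303.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27**, 1564–1599.

Yin, P., Sun, Y. and Xin, J. (2013). A geometric blind source separation method based on facet component analysis. arXiv:1301.0339.
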